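\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informaltheorem}[theorem]{Informal Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Critical LR Condition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\word}{\mathsf{w}}
\newcommand{\eps}{\varepsilon}
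\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\title{Walking the Edge: Learning Rates Alone Steer Gradient Descent\\ to Every Global Minimizer of a Finite-Width Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the learning rates (LRs) of full-batch gradient descent (GD) can select any global minimizer of a neural network's training loss, down to the value of every hidden weight. Consider a multilayer perceptron (MLP) of any depth, with an activation such as $\tanh$, softplus or GELU, whose last hidden layer has at least twice as many neurons as there are samples. Give each weight matrix and each bias vector its own LR. For almost every label vector and almost every initialization, \emph{every} interpolating parameter vector is the exact limit of GD under some schedule. After a warm-up of the output weights, all LRs stay in an arbitrarily narrow window around the stability threshold. In particular, GD can fit the data while attaining any Lipschitz constant that the architecture permits, which gives a sharp answer to a question of Sung, Khalil, Forman, Samu and Kratsios. Two local converses show that this control is lost if the window lies below the threshold, or if all parameters share one LR.
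\end{abstract}

\section{Introduction}

A small Lipschitz constant makes a neural network robust to input perturbations~\cite{tsuzuku} and is a main ingredient of generalization bounds~\cite{bartlett}. Much is known about how small this constant can be for a network of a given size that fits its data~\cite{bln,bs}. Such results concern the networks that exist. They leave open which of these networks training can produce.

Sung, Khalil, Forman, Samu and Kratsios~\cite{sung} asked whether a target Lipschitz constant can be met purely by adapting the learning rates (LRs) of gradient descent (GD), with no penalty term and no change of architecture. In their model every weight matrix and every bias vector has its own LR. They cap the lengths of the updates by a summable sequence, and deduce an upper bound on the Lipschitz constant that is at least the bound at initialization. Their argument limits how far the network moves, so it cannot show that training \emph{lowers} the Lipschitz constant, or that the resulting network fits the data. We study the general problem behind their question:
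\begin{equation}\tag{Q}\label{Q}
\text{\emph{With the data and the initialization fixed, which interpolating networks can the LRs select?}}
\end{equation}
One might expect very few. A network of depth $M$ has only $2M$ LRs, however wide it is, and none may be negative. If the network is replaced by its linearization, then on $N$ samples all schedules remain in one affine subspace of dimension at most $2MN$. For the network itself, the answer to~\eqref{Q} is \textbf{all of them}.

\begin{informaltheorem}
Take a $\tanh$ MLP of any depth, with hidden widths at least $2$ and at least $2N$ neurons in its last hidden layer. Take $N$ distinct inputs that span the input space. For almost every label vector, almost every initialization, and every global minimizer $\theta^\star$ of the mean squared error, there is an LR schedule under which
\[
\lim_{t\to\infty}\theta_t=\theta^\star .
\]
The loss never exceeds its initial value. After a warm-up of the output weights, every LR is within $1\%$ of the stability threshold $2/\lambda$, where $\lambda$ is the current sharpness.
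\end{informaltheorem}

The mechanism is visible for the loss $(u_1+u_2)^2$, whose stability threshold is $1/2$. Apply the LRs $(\frac{1+\eps}2,\frac{1-\eps}2)$ to $(u_1,u_2)$, and then the same LRs swapped. The residual $r=u_1+u_2$ changes sign twice, while the parameters move by $2\eps r(-1,1)$. Repeating this moves them as far as we like along the line of minimizers, in either direction, however small the loss is. In a network, such modulations give only a few directions of motion at each point. These directions turn as the features change, and our main task is to prove that together they lead everywhere.

\paragraph{Our Contribution}
Theorem~\ref{thm:main} shows that LRs arbitrarily close to the threshold steer GD along any route in the set of global minimizers, with exact convergence to the endpoint. The theorem holds at finite width and involves no kernel or mean-field limit. Corollary~\ref{cor:global} extends it to almost every initialization. Corollary~\ref{cor:lip} then settles the question of~\cite{sung} for these networks: GD attains every Lipschitz constant above the infimum over all interpolants of the same architecture. Propositions~\ref{prop:frozen} and~\ref{prop:coupled} show that Theorem~\ref{thm:main} fails below the threshold, and fails for a single shared LR.

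These are reachability results. The schedule depends on the data, the initialization and the target, and we do not bound the number of steps.

\subsection{Related Work}

\paragraph{The Edge of Stability}
GD on neural networks typically operates with sharpness near $2/\alpha$, where $\alpha$ is the LR~\cite{cohen}. With one LR, the oscillations in this regime cause a drift toward lower sharpness, which is of second order in their amplitude~\cite{arora,damian}. The drift we use is of first order, and its sign can be chosen. Well below the threshold, GD started near a nondegenerate interpolant travels only a short distance~\cite{oymak}. Our two converses adapt these known mechanisms to arbitrary schedules.

\paragraph{Reachability and Implicit Bias}
Josz and Ouyang~\cite{josz} show that GD can converge to any local minimum of a smooth semi-algebraic function. They fix the schedule and choose a nearby initial point, whereas we fix an initial point, possibly far from the target, and choose the schedule. Mudrik, Kaminer and Khargonekar~\cite{mudrik} treat optimization as a control problem in which past gradients are combined with arbitrary signs, with the aim of reaching a critical point quickly. Implicit regularizers have been ruled out for certain ReLU models~\cite{vardi}, and for Adam on certain linear networks with slowly decaying LRs~\cite{gronich}. Training can also be manipulated by reordering minibatches~\cite{shumailov}. None of these works determines the networks that the LRs can select.

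\paragraph{Geometric Control}
Marcotte, Gribonval and Peyr\'e~\cite{marcotte} count conservation laws through the Lie algebra generated by gradients over all datasets. Here the dataset is fixed, the motion must preserve the fit, and we must also exclude invariant hypersurfaces. We borrow three classical ideas: steering by oscillating inputs~\cite{sussmann}, the symmetric product from the control of mechanical systems~\cite{lewis}, and total positivity~\cite{gantmacher}.

\subsection{Paper Outline}
Section~\ref{s:prelim} fixes notation and the training dynamics. Section~\ref{s:main} states the steering theorem, its consequence for Lipschitz constants, and the converses. Section~\ref{s:conclusion} lists open problems. Appendix~\ref{s:proofs} contains the proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one\in\R^N$ for the all-ones vector, and $\odot$ for the entrywise product. If $A$ has full row rank, then $A^+=A^\top(AA^\top)^{-1}$. A vector $e$ is \emph{cyclic} for an $N\times N$ matrix $G$ if $\det(e,Ge,\dots,G^{N-1}e)\neq0$. The derivative along a vector field $V$ is $\partial_V$, and $[V,V']=\partial_VV'-\partial_{V'}V$. Analytic means real analytic.

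\subsection{Background}

\paragraph{Lipschitz Constants}
Fix a compact convex input domain $\Xc\subset\R^{d_0}$ with nonempty interior. For a $C^1$ function $f$, its Lipschitz constant on $\Xc$ is $\Lip(f)=\max_{\Xc}\|\nabla f\|$.

\paragraph{Multilayer Perceptrons}
An MLP of depth $M\ge2$ with hidden widths $d_1,\dots,d_{M-1}$ maps $z^{[0]}=x$ to
\[
f_\theta(x)=W^{[M]}z^{[M-1]}+b^{[M]}\in\R,\qquad a^{[m]}=W^{[m]}z^{[m-1]}+b^{[m]},\qquad z^{[m]}=\sigma(a^{[m]})\in\R^{d_m},
\]
with $\sigma$ applied entrywise. The vector $\theta\in\R^P$ consists of the $2M$ \emph{blocks} $W^{[1]},b^{[1]},\dots,W^{[M]},b^{[M]}$, and $\Pi_B$ is the coordinate projection onto block $B$. We put $p=d_{M-1}$ and write $\theta=(\omega,v,c)$. Here $\omega$ collects the \emph{hidden} blocks, $v\in\R^p$ holds the output weights $W^{[M]}$, and $c=b^{[M]}$.

\paragraph{Thin Sets}
A subset of a manifold is \emph{thin} if it is covered by countably many submanifolds of codimension at least two. Thin sets have measure zero. By transversality, removing a closed thin set from a connected manifold leaves a connected dense set.

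\paragraph{Controllability}
Let a family of analytic vector fields on a connected manifold generate the Lie algebra $\mathfrak g$, and let $\mathfrak g(\theta)$ be the space of its values at $\theta$. We use two classical theorems~\cite[Chapter 5]{agrachev}. By the \emph{Chow--Rashevskii theorem}, if $\mathfrak g(\theta)$ is the whole tangent space at every point, then any two points are joined by finitely many integral curves of the fields, each run forward or backward. By \emph{Nagano's theorem}, $\dim\mathfrak g(\theta)$ is always constant along these curves.

\subsection{Training Objectives and Dynamics}
Given samples $(x_n,y_n)_{n=1}^N$, let $r(\theta)=(f_\theta(x_n)-y_n)_n$ be the residual and $J(\theta)\in\R^{N\times P}$ its Jacobian. The empirical risk and the \emph{sharpness} are
\[
\risk(\theta)=\tfrac1N\|r(\theta)\|^2,\qquad\lambda(\theta)=\tfrac2N\|J(\theta)\|^2 .
\]
Where $r=0$, the sharpness is the top eigenvalue of $\nabla^2\risk$. The output bias ensures $\lambda\ge2$. As in~\cite{sung}, a \emph{schedule} assigns an LR $\alpha_t^B\ge0$ to each block at each time $t\geq1$, and GD is the iteration
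\begin{equation}\label{eq:gd}
\theta_t=\theta_{t-1}-\sum_B\alpha_t^B\,\Pi_B\nabla\risk(\theta_{t-1}).
\end{equation}

Let $a^{[m]}_{n,i}$ be the preactivation of neuron $i$ in layer $m$ on the input $x_n$. Define the $N\times p$ matrices
\[
\Phi(\omega)=\big(\sigma(a^{[M-1]}_{n,j})\big)_{n,j},\qquad\Psi(\omega)=\big(\sigma'(a^{[M-1]}_{n,j})\big)_{n,j},
\]
so that $r=\Phi v+c\one-y$. Finally, put
\[
\Omega=\{\omega:\rank\Phi(\omega)=N\},\qquad\Mc=\{\theta:r(\theta)=0\},\qquad\Mc_0=\{\theta\in\Mc:\omega\in\Omega\}.
\]

\section{Main Results}\label{s:main}

All results are stated under the following setting and assumption.

\begin{setting}\label{setting}
The inputs $x_1,\dots,x_N\in\Xc$, with $N\ge2$, are distinct and span $\R^{d_0}$. Every hidden width is at least $2$, and $p\ge2N$. The activation $\sigma\colon\R\to\R$ is analytic and not affine, and $\sigma''$ is integrable.
\end{setting}

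This covers $\tanh$, the sigmoid, softplus, GELU and SiLU. The spanning condition is necessary, since GD changes the rows of $W^{[1]}$ only within the span of the inputs.

\begin{assumption}[Generic Labels]\label{ass:labels}
The Jacobian $J$ has rank $N$ on $\Mc$, and $\Mc\setminus\Mc_0$ is thin in $\Mc$.
\end{assumption}

Lemma~\ref{lem:good} shows that this holds for Lebesgue-almost every $y$, and hence almost surely when the label noise has a density. For the remaining labels, every statement and proof below is valid with $\Mc_0$ in place of $\Mc$.

\begin{condition}
Let $\eps\in(0,1)$. Step $t$ of~\eqref{eq:gd} is \emph{$\eps$-critical} if
\[
\frac{2-\eps}{\lambda(\theta_{t-1})}<\alpha_t^B<\frac{2+\eps}{\lambda(\theta_{t-1})}\qquad\text{for every block }B .
\]
A schedule is $\eps$-critical if all its steps are.
\end{condition}

\subsection{Critical Learning Rates Reach Every Global Minimizer}

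Our main theorem starts from a network that has been trained, by any method, to a small positive loss.

\begin{theorem}[Exact Steering by Learning Rates]\label{thm:main}
The manifold $\Mc$ is nonempty and connected, and it has a closed thin subset $\Ec$ with the following property. Let $U\subset\R^P$ be open, let $\bar\theta\in(U\cap\Mc)\setminus\Ec$, and let $\eps\in(0,1)$. Then there is $\delta>0$ such that, for every $\theta_0$ with $\|\theta_0-\bar\theta\|<\delta$ and $\risk(\theta_0)>0$, and every $\theta^\star$ in the connected component of $\bar\theta$ in $U\cap\Mc$, some $\eps$-critical schedule gives
\[
\theta_t\to\theta^\star,\qquad\text{with}\quad\theta_t\in U\quad\text{and}\quad\risk(\theta_t)\le\risk(\theta_0)\quad\text{for all }t .
\]
\end{theorem}

Taking $U=\R^P$ allows every target in $\Mc$, including those in $\Ec$. Taking $U$ to be a narrow tube around a path in $\Mc$ confines training to that tube. A third choice fixes the range of the LRs in advance.

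\begin{example}[Almost Constant LRs]
Let $0<\alpha_-<\alpha_+$ be arbitrarily close. Suppose that a path in $\Mc$ joins $\bar\theta\notin\Ec$ to $\theta^\star$, and that $\alpha_-<2/\lambda<\alpha_+$ along it. For small $\eps$, the path lies in $U=\{(2+\eps)/\alpha_+<\lambda<(2-\eps)/\alpha_-\}$. Hence $\theta^\star$ is reached with all LRs in $[\alpha_-,\alpha_+]$. At the edge of stability, arbitrarily small perturbations of a constant LR can therefore move the network along any path of constant sharpness.
\end{example}

For an initialization $\theta_0=(\omega,v,c)$ with $\omega\in\Omega$, let $\theta^{\rm fit}=(\omega,\,v-\Phi^+r(\theta_0),\,c)$. This is the interpolant found by training only the output weights.

\begin{corollary}[Steering from Almost Every Initialization]\label{cor:global}
The following holds for Lebesgue-almost every $\theta_0\in\R^P$. Let $\theta^\star\in\Mc$, let $\eps\in(0,1)$, and let
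\[
\bar\alpha>\frac{2}{\min\{\lambda(\theta^{\rm fit}),\lambda(\theta^\star)\}} .
\]
Then some schedule with LRs in $[0,\bar\alpha]$ gives $\theta_t\to\theta^\star$ and $\risk(\theta_t)\le\risk(\theta_0)$ for all $t$. It trains only the output weights for finitely many steps, and is $\eps$-critical afterwards.
\end{corollary}

Since $\lambda\ge2$, any cap $\bar\alpha>1$ serves all targets. It follows that no implicit regularizer is valid for all these schedules: a function on $\Mc$ that is minimized by each of their limits is constant.

\subsection{Every Feasible Lipschitz Constant Is Attained}

The architecture and the data each impose a lower bound on the Lipschitz constant of an interpolant:
\[
L_{\rm arch}=\inf_{\theta\in\Mc}\Lip(f_\theta)\ \ge\ L_{\rm data}=\max_{n\ne k}\frac{|y_n-y_k|}{\|x_n-x_k\|}.
\]
Training by GD imposes no further restriction.

\begin{corollary}[Exact Lipschitz Targeting]\label{cor:lip}
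For almost every $\theta_0$ and every $L>L_{\rm arch}$, some schedule as in Corollary~\ref{cor:global} makes GD converge to a parameter $\theta^\star$ with
\[
\risk(\theta^\star)=0\qquad\text{and}\qquad\Lip(f_{\theta^\star})=L .
\]
Moreover, if $d_1,\dots,d_{M-2}\ge d_0$ are fixed, then $L_{\rm arch}\to L_{\rm data}$ as $p\to\infty$.
\end{corollary}

Thus no penalty or constraint can produce an interpolant of this architecture with a smaller Lipschitz constant than the LRs alone can. The corollary also allows arbitrarily large $L$. The experiments of~\cite{sung} suggest that ordinary GD yields regular networks. Any proof of this must use more about the schedule than boundedness and convergence to zero loss.

\subsection{The Threshold and the Separate Learning Rates Are Necessary}

For $\kappa\in(0,1]$, call a schedule \emph{$\kappa$-balanced} if $\alpha_t^{W^{[M]}}\ge\kappa\max_B\alpha_t^B$ for all $t$. All the schedules above are $\frac13$-balanced. Within this class, the constant $2$ cannot be lowered.

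\begin{proposition}[No Steering Below the Threshold]\label{prop:frozen}
Let $\bar\theta\in\Mc_0$, $\kappa\in(0,1]$ and $0<\bar\alpha<2/\lambda(\bar\theta)$. There are $\delta,C>0$ such that, if $\|\theta_0-\bar\theta\|<\delta$, then every $\kappa$-balanced schedule with LRs in $[0,\bar\alpha]$ satisfies
\[
\sum_{t\ge1}\|\theta_t-\theta_{t-1}\|\le C\sqrt{\risk(\theta_0)},\qquad\sup_t\big|\Lip(f_{\theta_t})-\Lip(f_{\theta_0})\big|\le C\sqrt{\risk(\theta_0)} .
\]
Moreover, $\risk(\theta_t)\le(1-C^{-1}\max_B\alpha_t^B)\,\risk(\theta_{t-1})$ for every $t$.
\end{proposition}

Call a schedule \emph{coupled} if at each time all blocks have the same LR. The LRs of an $\eps$-critical schedule differ by an arbitrarily small factor, but this difference cannot be removed.

\begin{proposition}[No Local Steering with One Learning Rate]\label{prop:coupled}
Let $\bar\theta\in\Mc_0$. Suppose that the top eigenvalue of $\nabla^2\risk(\bar\theta)$ is simple, and that $\bar\theta$ is not a critical point of $\lambda|_{\Mc}$. There are $\eps,C>0$ and a neighborhood $U$ of $\bar\theta$ with the following property. If a coupled $\eps$-critical schedule keeps the iterates in $U$ and they converge to $\theta^\star\in\Mc$, then
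\[
\lambda(\theta^\star)\le\lambda(\bar\theta)+C\|\theta_0-\bar\theta\| .
\]
\end{proposition}

\section{Conclusion and Future Work}\label{s:conclusion}

With one LR per weight matrix and bias vector, GD can be made to converge to any global minimizer of a smooth MLP whose last hidden width is at least $2N$. A target Lipschitz constant is therefore attainable at zero loss exactly when some network of that architecture attains it. This control appears at the stability threshold and needs only arbitrarily small differences between the LRs.

Three problems remain open. The first is to bound the number of steps, and to find schedules that lower the Lipschitz constant efficiently without knowing a target network. The second is whether one shared LR suffices when very large steps are allowed, which Proposition~\ref{prop:coupled} does not exclude. The third is exact steering for networks with fewer than $N$ neurons in the last hidden layer, where the output weights can no longer maintain the fit.

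\appendix
\section{Proofs}\label{s:proofs}

Section~\ref{ss:generic} shows that the degeneracies we must avoid are thin. Section~\ref{ss:track} shows that critical schedules can follow certain vector fields on $\Mc_0$ in both directions. Section~\ref{ss:lie} shows that the brackets of these fields span the tangent space outside a thin set. The main results are then deduced.

\subsection{Generic Properties of the Network}\label{ss:generic}

At a zero of a nonzero analytic function, some partial derivative, possibly of order zero, vanishes and has nonzero gradient. The zero set is therefore covered by countably many analytic hypersurfaces. We also need a version for two functions.

\begin{lemma}[Thin Zero Sets]\label{lem:thin}
Let $g_1(\xi)\not\equiv0$ be analytic on a connected open set. Let $g_2(\xi,\zeta)$, with $\zeta\in\R^k$, be analytic, and suppose that $g_2(\xi,\cdot)\not\equiv0$ for every $\xi$ outside a thin set. Then $\{g_1=g_2=0\}$ is thin.
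\end{lemma}
\begin{proof}
Discard the exceptional $\xi$. At any other common zero, some $\xi$-derivative $h_1$ of $g_1$ and some $\zeta$-derivative $h_2$ of $g_2$ satisfy $h_1=h_2=0$, $\nabla_\xi h_1\ne0$ and $\nabla_\zeta h_2\ne0$. For each of the countably many pairs $(h_1,h_2)$, these conditions define a submanifold of codimension two.
\end{proof}

For a set $I$ of $N$ neurons in the last hidden layer, let $\Phi_I$ and $\Psi_I$ be the corresponding square submatrices. Call $I$ \emph{good} if $\Phi_I$ is invertible and, with $\nu=\Phi_I^{-1}\one$, the matrix $\Psi_I\diag(\nu)$ is invertible and $\one$ is cyclic for both $\Phi_I\Phi_I^\top$ and $\Psi_I\diag(\nu)^2\Psi_I^\top$. After clearing denominators, this says that a single analytic function of $\omega$ is nonzero. When convenient, we extend $\nu$ by zeros to $\R^p$.

\begin{lemma}[Three Properties of the Activation]\label{lem:act}\leavevmode
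\begin{enumerate}
\item[(i)] For distinct reals $s_1,\dots,s_N$ and any $n$, the functions $\sigma(\cdot+s_1),\dots,\sigma(\cdot+s_N)$ and $\sigma'(\cdot+s_n)$ are linearly independent.
\item[(ii)] Let $\Hc$ be the smallest vector space of functions that contains $\sigma$ and is closed under $(g,h)\mapsto\sigma'\cdot(gh)'$. Then $\dim\Hc=\infty$.
\item[(iii)] If the $N$ inputs $z_n^{[M-2]}$ of the last hidden layer are distinct, then any set of $N$ of its neurons is good for some choice of their weights and biases.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $\sum_kA_k\sigma(\cdot+s_k)=q\,\sigma'(\cdot+s_n)$. Differentiating twice and taking Fourier transforms of tempered distributions gives
\[
\Big(\sum_kA_ke^{is_k\xi}-iq\xi e^{is_n\xi}\Big)\widehat{\sigma''}(\xi)=0 .
\]
The continuous function $\widehat{\sigma''}$ is nonzero on an interval. The exponential polynomial vanishes there, so all its coefficients are zero.

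(ii) The space contains the independent functions $\sigma$ and $\sigma\sigma'^2$. Suppose it is finite-dimensional, and take any $b$ with $\sigma(b)\sigma'(b)\ne0$. Let $g\in\Hc\setminus\{0\}$ have the largest vanishing order $k$ at $b$. If $\dim\Hc\ge3$, then $k\ge2$, and $\sigma'\cdot(g^2)'$ has order $2k-1>k$, which is impossible. So $\dim\Hc=2$, and the elements vanishing at $b$ are the multiples of $g_b=\sigma\cdot(\sigma'^2-\sigma'(b)^2)$. Since $2\sigma'g_bg_b'$ is such an element, $\sigma'g_b'$ is constant. Subtract these identities for two points $b$ with different values of $\sigma'(b)^2$. We find that $\sigma'^2$ is constant, a contradiction.

(iii) Choose $w$ so that the numbers $s_n=w\cdot z_n^{[M-2]}$ are distinct. Since $\sigma$ is not a polynomial, there is $b$ with $\sigma^{(k)}(b)\ne0$ for $0\le k\le N$. Give neuron $j\in\{1,\dots,N\}$ the weights $\tau jw$ and the bias $b$, where $\tau>0$ is small. Let $q_0,\dots,q_{N-1}$ be the Gram--Schmidt orthonormalization of the vectors $(s_n^k)_n$, $0\le k<N$. Note that $q_0$ is parallel to $\one$. For $\rho\in\{\sigma,\sigma'\}$, Taylor's formula gives
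\[
\big\langle q_k,(\rho(b+\tau js_n))_n\big\rangle=\gamma_k\tau^k\big(j^k+O(\tau)\big),\qquad\gamma_k\ne0 .
\]
Change the signs of the $q_k$, separately for each $\rho$, so that $\gamma_k>0$. All minors of the Vandermonde matrix $(j^k)$ are positive. For small $\tau$, the same is therefore true of $\Phi_I$ and $\Psi_I$, with their columns written in these bases. Both matrices are thus invertible. By Cramer's rule, no entry of $\nu$ is zero.

Let $G$ be $\Phi_I\Phi_I^\top$ or $\Psi_I\diag(\nu)^2\Psi_I^\top$, in the corresponding basis. By the Cauchy--Binet formula, all its minors are positive. Put $\pi_k=q_0\wedge Gq_0\wedge\dots\wedge G^{k-1}q_0$, so that $\pi_{k+1}=q_0\wedge(\bigwedge^kG)\pi_k$. If $\pi_k$ is nonzero with nonnegative coordinates, then $(\bigwedge^kG)\pi_k$ has positive coordinates. For $k<N$, it follows that $\pi_{k+1}$ is nonzero with nonnegative coordinates. Hence $\pi_N\ne0$, and $\one$ is cyclic.
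\end{proof}

\begin{lemma}[Generic Hidden Parameters and Labels]\label{lem:good}
For all $\omega$ outside a thin set:
\begin{enumerate}
\item[(a)] in each hidden layer, the vectors $z_1^{[m]},\dots,z_N^{[m]}$ are distinct;
\item[(b)] each hidden neuron has $\sigma'(a^{[m]}_{n,i})\ne0$ for some $n$;
\item[(c)] the last hidden layer has a good set $I$, and a neuron outside $I$ whose $N$ preactivations are distinct.
\end{enumerate}
Consequently, $\Omega$ and $\Mc_0$ are nonempty and connected, and Assumption~\ref{ass:labels} holds for almost every $y$.
\end{lemma}
\begin{proof}
(a) Use induction on $m$. If $z_n^{[m-1]}\ne z_k^{[m-1]}$, then $z^{[m]}_{n,i}-z^{[m]}_{k,i}$ is a nonzero analytic function of the parameters of neuron $i$. Apply Lemma~\ref{lem:thin} to the neurons $i=1,2$.

(b) Where (a) holds, the map $\omega\mapsto(a^{[m]}_{1,i},a^{[m]}_{2,i})$ is a submersion. Moreover, $\sigma'$ has only countably many zeros.

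(c) Fix two disjoint sets of $N$ neurons. By Lemmas~\ref{lem:act}(iii) and~\ref{lem:thin}, outside a thin set at least one of them is good. Each set has at least two neurons. So, by Lemma~\ref{lem:thin} again, outside a thin set each contains a neuron with distinct preactivations.

By (c), the complement of $\Omega$ is closed and thin, so $\Omega$ is connected. The set $\Mc_0$ is a bundle of affine spaces over $\Omega$, and is therefore connected too. Cover $\{\theta:\omega\notin\Omega\}$ by countably many submanifolds of codimension at least two. By Sard's theorem, almost every $y$ is a regular value of $\theta\mapsto(f_\theta(x_n))_n$ and of its restriction to each of these submanifolds. For such $y$, Assumption~\ref{ass:labels} holds.
\end{proof}

Related manifold and connectedness statements appear in~\cite{cooper,nguyen}.

Put $K_B=J\Pi_BJ^\top$. Call $\theta$ \emph{irreducible} if the only subspaces of $\R^N$ invariant under all the $K_B$ are $\{0\}$ and $\R^N$. This is an open condition, because Grassmannians are compact.

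\begin{lemma}[Irreducibility]\label{lem:irr}
The points of $\Mc_0$ that are not irreducible form a thin set.
\end{lemma}
\begin{proof}
The $K_B$ are symmetric, and the output bias contributes $\one\one^\top$. So if a subspace is invariant, its orthogonal complement is invariant, and one of the two contains $\one$. It therefore suffices that $\one$ be cyclic for some $K_B$.

Let $g_1(\omega)$ and $g_2(\omega,v)$ be the determinants that test cyclicity of $\one$ for $K_{W^{[M]}}=\Phi\Phi^\top$ and $K_{b^{[M-1]}}=\Psi\diag(v)^2\Psi^\top$. To see that $g_1\not\equiv0$, take a good set $I$ and give the other neurons of that layer zero incoming weights. They add a multiple of $\one\one^\top$ to $\Phi_I\Phi_I^\top$, which does not affect cyclicity of $\one$.

Now let $\omega$ satisfy Lemma~\ref{lem:good}(c). The fiber of $\Mc_0$ over $\omega$ contains a line $s\mapsto(v+s\nu,c-s)$. The polynomial $g_2(\omega,\cdot)$ is homogeneous and nonzero at $\nu$, so it does not vanish identically on this line. Lemma~\ref{lem:thin}, applied in local trivializations of $\Mc_0\to\Omega$, completes the proof.
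\end{proof}

\subsection{Turning Oscillations into Motion}\label{ss:track}

For $\theta$ with $\omega\in\Omega$, define
\[
E_\theta=\bigoplus_B\range(\Pi_BJ^\top),\qquad D_\theta=E_\theta\cap\ker J .
\]
Fix $\eps\in(0,1)$. A \emph{letter} is a vector $\beta\in(2-\eps,2+\eps)^{2M}$. It encodes the $\eps$-critical step with LRs $\beta^B/\lambda$. A \emph{word} $\word$ is a finite sequence of letters, and $\Gamma_\word(\theta)$ is the result of taking its steps from $\theta$. Put
\[
A_\beta(\theta)=\Id-\|J\|^{-2}\sum_B\beta^B\,\Pi_BJ^\top J ,
\]
and let $A_\word(\theta)$ be the composition of these matrices along $\word$, all evaluated at $\theta$. One step moves $\theta$ by exactly $(A_\beta-\Id)J^+r$. Since $J$ is locally Lipschitz, induction on the length gives, for each fixed word,
\begin{equation}\label{eq:lin}
\Gamma_\word(\theta)=\theta+(A_\word-\Id)J^+r+O(\|r\|^2),\qquad r(\Gamma_\word(\theta))=JA_\word J^+r+O(\|r\|^2).
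\end{equation}
Here the right-hand sides are evaluated at $\theta$, and the errors are uniform on compact sets as $r\to0$.

\begin{lemma}[Steering the Linearized Dynamics]\label{lem:linear}
Let $\theta$ be irreducible, with $\omega\in\Omega$. Let $e\in\R^N$ be a unit vector, $\xi\in D_\theta$, $\eta>0$, and $\mathcal I\subset(0,\infty)$ a nonempty open interval. There are a word $\word$ and a number $\tau\ge1$ such that
\begin{equation}\label{eq:word}
\|(A_\word-\Id)J^+e-\tau\xi\|<\eta\tau,\qquad\|JA_\word J^+e\|\in\mathcal I .
\end{equation}
\end{lemma}
\begin{proof}
Write $E=E_\theta$ and $D=D_\theta$. Each $A_\beta$ preserves $E$ and fixes $D$ pointwise. Let $\mathcal A$ be the closure of the semigroup $\{A_\word|_E\}$.

\emph{Scaling the oscillation.} We have $E=D\oplus\range J^\top$. Let $E_1$ be the top eigenspace of $J^\top J$, and let $\Pi_D,\Pi_1$ be the orthogonal projections onto $D$ and $E_1$. The letter $(2,\dots,2)$ acts as $1$ on $D$, as $-1$ on $E_1$, and as a strict contraction on their orthogonal complement in $E$. Its even powers therefore converge to $\Pi_D+\Pi_1$. Letters with equal entries multiply $E_1$ by any number in $(-1-\eps,-1+\eps)$, and products of such numbers give every nonzero real. Hence
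\[
Q_s=\Pi_D+s\,\Pi_1\in\mathcal A\qquad\text{for every }s\in\R .
\]

\emph{Spanning.} For $u\in E\setminus D$, the vectors $A_\word u$ span $E$. Indeed, their span $Z$ is invariant under differences of the $A_\beta$, hence under each $\Pi_BJ^\top J$. Thus $JZ\ne\{0\}$ is invariant under each $K_B$, and so $JZ=\R^N$. It follows that $Z\supset\range(\Pi_BJ^\top)$ for every $B$.

\emph{Producing a basis of $D$.} Let $u_0=J^+e$. By the spanning property, some word $\word_0$ gives $Q_1A_{\word_0}u_0=\xi_0+e_0$ with $\xi_0\in D$ and $0\ne e_0\in E_1$. For $1\le i\le k=\dim D$, we choose a word $\word_i$ such that
\[
\xi_i=\Pi_DA_{\word_i}e_{i-1}\notin\operatorname{span}(\xi_1,\dots,\xi_{i-1}),\qquad e_i=\Pi_1A_{\word_i}e_{i-1}\ne0 .
\]
By the spanning property, the first condition holds on a nonempty open set of words of some length. The second holds on a dense set of words of that length, since $\Pi_1A_\word e_{i-1}$ is polynomial in the letters and is nonzero when all entries equal $2$. So both can be met.

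For $s\ne0$ and $\xi'\in D$, the map $Q_{1/s}A_{\word_i}Q_s$ sends $\xi'+e_{i-1}$ to $\xi'+s\xi_i+e_i$. Compose these maps for $i=1,\dots,k$, with independent values of $s$, and apply one more scaling. This shows that the closure of $\{A_\word u_0\}$ contains $D+\R e_k$. Choose $s$ with $\|sJe_k\|\in\mathcal I$, and then $\tau\geq1$ with $\|se_k-u_0\|<\eta\tau$. Any word with $A_\word u_0$ close enough to $\tau\xi+se_k$ satisfies~\eqref{eq:word}.
\end{proof}

\begin{lemma}[Following an Integral Curve]\label{lem:track}
Let $X$ be a smooth vector field on $\{\theta:\omega\in\Omega\}$ with $X(\theta)\in D_\theta$. Let $\gamma\colon[0,S]\to\Mc_0$ be an integral curve of $X$ consisting of irreducible points, and let $\rho>0$. Every $\theta$ sufficiently close to $\gamma(0)$ with $r(\theta)\ne0$ can be brought within $\rho$ of $\gamma(S)$ by finitely many $\eps$-critical steps. All the iterates have nonzero residual and lie within $\rho$ of the curve.
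\end{lemma}
\begin{proof}
Let $\mathcal K\subset\R^P$ be a compact neighborhood of the curve whose points are irreducible and have $\omega\in\Omega$. Fix $\eta>0$. Apply Lemma~\ref{lem:linear} to every $\theta\in\mathcal K$ and every unit vector $e$, with $\xi=X(\theta)$, and with $\mathcal I=(\frac12,1)$ and $\mathcal I=(1,2)$. The conditions~\eqref{eq:word} are open in $(\theta,e)$. By compactness, finitely many pairs $(\word,\tau)$ suffice, with a uniform margin in the inequalities.

By~\eqref{eq:lin}, whenever $\theta\in\mathcal K$ has a small enough nonzero residual, one of these words gives
\begin{equation}\label{eq:euler}
\|\Gamma_\word(\theta)-\theta-hX(\theta)\|\le2\eta h,\qquad h=\tau\|r(\theta)\| .
\end{equation}
We may also choose whether it multiplies $\|r\|$ by a factor in $(\frac12,1)$ or in $(1,2)$.

Let $\varrho$ be the norm of the initial residual. Apply such words repeatedly, shrinking the residual when its norm is at least $\varrho$ and enlarging it otherwise. At the end of each word, $\|r\|\in[\varrho/2,2\varrho]$. So the step sizes $h_i$ in~\eqref{eq:euler} lie in $[\varrho/2,C_\eta\varrho]$, for a constant $C_\eta$ independent of $\varrho$. Within a word, the iterates move by at most $C_\eta\varrho$, after enlarging $C_\eta$. No intermediate residual is zero, since GD would then stop.

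Let $\theta^{(i)}$ be the point reached after $i$ words, and let $s_i=h_1+\dots+h_i$. Inequality~\eqref{eq:euler} is a perturbed Euler scheme. As long as $s_i\le S$ and the earlier points lie in $\mathcal K$, the discrete Gr\"onwall inequality gives
\[
\|\theta^{(i)}-\gamma(s_i)\|\le C\big(\|\theta^{(0)}-\gamma(0)\|+\eta+C_\eta\varrho\big),
\]
where $C$ depends only on $X$, $\mathcal K$ and $S$. Choose first $\eta$ small and then $\|\theta^{(0)}-\gamma(0)\|$ small, which also makes $\varrho$ small. By induction the points stay in $\mathcal K$. Stopping at the last $i$ with $s_i\le S$ proves the lemma.
\end{proof}

\subsection{The Lie Algebra of the Available Motions}\label{ss:lie}

The space $D_\theta$ has dimension less than $2MN$, while $\dim\Mc_0=P-N$. We now show that brackets supply all the missing directions.

On $\Mc_0$, the bias $c$ is determined by $(\omega,v)$. In the fiber over $\omega$, the vector $v$ ranges over an affine space with direction
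\[
F(\omega)=\{T\in\R^p:\Phi T\in\R\one\},\qquad\dim F(\omega)=p-N+1 .
\]
A \emph{section} is an analytic map $T\colon\Omega\to\R^p$ with $T(\omega)\in F(\omega)$. Orthogonal projections of constant vectors are sections, so sections span $F(\omega)$ at every $\omega$. A vector field on $\Mc_0$ is \emph{vertical} if its $\omega$-component is zero. For a section with $\Phi T=\mu\one$, and for a direction $Y$ in the hidden parameters, put
\[
T^\uparrow=(0,T,-\mu),\qquad\widehat Y=\big(Y,\,-\Phi^+(\partial_Y\Phi)v,\,0\big).
\]
Both lie in $\ker J$. For a hidden block $B$, a sample $n$ and a vector $T\in\R^p$, put
\begin{equation}\label{eq:Y}
Y_{B,n}(T)=\sum_{j=1}^pT_j\,\Psi_{nj}\,\Pi_B\nabla_\omega a^{[M-1]}_{n,j}.
\end{equation}
Thus $Y_{B,n}(v)$ is the gradient of $f_\theta(x_n)$ in block $B$. The \emph{control fields} are
\[
T_0^\uparrow,\quad\text{where }T_0=\Phi^+\one,\qquad\text{and}\qquad X_{B,n}=\widehat{Y_{B,n}(v)} .
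\]
They are defined whenever $\omega\in\Omega$. Their $v$-components lie in $\range\Phi^\top$, so they take values in $D_\theta$. Let $\mathfrak g$ be the Lie algebra they generate on $\Mc_0$.

Fix $B$ and $n$, and drop them from the notation. Omitting the $c$-component, direct differentiation gives, for sections $T$ and $T'$,
\begin{align}
[T^\uparrow,X]&=\Big(Y(T),\ -\Phi^+\big((\partial_{Y(T)}\Phi)v+(\partial_{Y(v)}\Phi)T\big)-\partial_{Y(v)}T\Big),\label{eq:br1}\\
[T'^\uparrow,[T^\uparrow,X]]&=-(T\star T')^\uparrow,\label{eq:br2}
\end{align}
where
\begin{equation}\label{eq:star}
T\star T'=\partial_{Y(T)}T'+\partial_{Y(T')}T+\Phi^+\big((\partial_{Y(T)}\Phi)T'+(\partial_{Y(T')}\Phi)T\big).
\end{equation}
This is again a section, because $\Phi(T\star T')=\partial_{Y(T)}(\Phi T')+\partial_{Y(T')}(\Phi T)\in\R\one$.

\begin{lemma}[Generating the Output Layer]\label{lem:vertical}
There are $q=p-N+1$ sections $T_1,\dots,T_q$ with $T_i^\uparrow\in\mathfrak g$ that form a basis of $F(\omega)$ at some $\omega\in\Omega$.
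\end{lemma}
\begin{proof}
Use the product $\star$ with $B=b^{[M-1]}$ and $n=1$. By~\eqref{eq:br2}, it suffices to show that $T_0$ and its iterated products span $F(\omega)$ at one point.

Fix the lower layers so that the $z_n^{[M-2]}$ are distinct. By Lemma~\ref{lem:act}(iii), we can fix $N-1$ neurons of the last hidden layer whose columns in $\Phi$, together with $\one$, form a basis of $\R^N$. Give the other $q$ neurons zero incoming weights. Let their biases $b=(b_1,\dots,b_q)$ range over an open box on which every $\sigma(b_j)\ne0$. This defines a slice of $\Omega$. On it,
\[
F=\{0\}\times\R^q,\qquad T_0=\big(0,\sigma(b)/\|\sigma(b)\|^2\big),\qquad Y(T)=\sum_{j=1}^qT_j\,\sigma'(b_j)\,\partial_{b_j},
\]
where we index a section by its last $q$ entries. Each $Y(T)$ is tangent to the slice, so $\star$ can be computed within the slice. There $(\partial_{Y(T)}\Phi)T'\in\R\one$, so the last term of~\eqref{eq:star} is a multiple of $T_0$.

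Let $\mathcal T$ consist of the combinations of $T_0$ and its iterated products, with analytic coefficients on the slice. By the preceding remark and the Leibniz rule, $\mathcal T$ is closed under $(T,T')\mapsto\partial_{Y(T)}T'+\partial_{Y(T')}T$. This operation sends the pair $(g(b_j))_j$, $(h(b_j))_j$ to $\big((\sigma'\cdot(gh)')(b_j)\big)_j$. Since $\mathcal T$ contains $(\sigma(b_j))_j$, it contains $(h(b_j))_j$ for every $h\in\Hc$. By Lemma~\ref{lem:act}(ii), there are independent functions $h_1,\dots,h_q\in\Hc$. The analytic function $\det(h_i(b_j))$ is not identically zero, so it is nonzero somewhere in the box.
\end{proof}

Full rank at a generic point would not be enough, because an invariant hypersurface could separate $\Mc_0$. The next lemma is formulated to prove generic full rank and to exclude such hypersurfaces at the same time.

\begin{lemma}[Generating All Layers]\label{lem:module}
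Let $\Lc$ be a set of analytic vector fields on $\Mc_0$ that contains the control fields. Suppose it is closed under sums, brackets and multiplication by analytic functions. Suppose also that it obeys two cancellation rules, for analytic fields $V$ and analytic functions $g$:
\begin{enumerate}
\item[(C1)] if $gV\in\Lc$, $g\not\equiv0$ and $\partial_Vg\equiv0$, then $V\in\Lc$;
\item[(C2)] if $gV\in\Lc$ for all $g$ in a family whose common zero set is thin, then $V\in\Lc$.
\end{enumerate}
Then $\Lc$ contains every vertical analytic field, and the lift $\widehat Y$ of every coordinate field $Y$ on $\Omega$. In particular, finitely many elements of $\Lc$ span all tangent spaces of $\Mc_0$.
\end{lemma}
\begin{proof}
We use Cramer's rule in the following form. If $k$ analytic fields in a subbundle of rank $k$ have Gram determinant $g$, and $V$ is any analytic field in that subbundle, then $gV$ is a combination of them with analytic coefficients.

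\emph{Step 1: the output layer.} The Gram determinant of the sections in Lemma~\ref{lem:vertical} is a nonzero function of $\omega$ alone. By Cramer's rule and (C1), every vertical field is in $\Lc$.

Let $\Lc'$ be the set of analytic fields $Y$ on $\Omega$ with $\widehat Y\in\Lc$. The difference $[\widehat Y,\widehat{Y'}]-\widehat{[Y,Y']}$ is vertical. So $\Lc'$ has the same closure properties as $\Lc$, and obeys (C1) and (C2). By~\eqref{eq:br1}, it contains $Y_{B,n}(T)$ for every section $T$. It remains to show that $\Lc'$ contains all coordinate fields.

\emph{Step 2: the last hidden biases.} Write $b=b^{[M-1]}$, so that $Y_{b,n}(T)=\sum_jT_j\Psi_{nj}\partial_{b_j}$. Take $\omega$ and $I$ as in Lemma~\ref{lem:good}. If $T(\omega)=\nu$, the coefficient vectors of these fields are the rows of the invertible matrix $\Psi_I\diag(\nu)$. So they span the $\partial_{b_j}$ with $j\in I$. For $j\notin I$, there is $T\in\ker\Phi$ supported on $I\cup\{j\}$ with $T_j=1$, and there is $n$ with $\Psi_{nj}\ne0$. Hence, outside a thin set, the fields $Y_{b,n}(T)$ span all the $\partial_{b_j}$. Cramer's rule and (C2) give $\partial_{b_j}\in\Lc'$.

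\emph{Step 3: separating the neurons.} For $1\le m\le M-1$, consider the statement
\[
(\mathrm P_m)\qquad\Pi_B\nabla_\omega a^{[m]}_{n,i}\in\Lc'\quad\text{for every hidden block $B$, sample $n$ and neuron $i$ of layer $m$.}
\]
We first prove $(\mathrm P_{M-1})$. Fix $B$ and $n$, and put $V_j=\Pi_B\nabla_\omega a^{[M-1]}_{n,j}$. These fields do not depend on $b$. Let $\mathcal N$ be the set of analytic maps $\zeta\colon\Omega\to\R^p$ with $\sum_j\zeta_jV_j\in\Lc'$. By~\eqref{eq:Y}, it contains $\psi\odot T$ for every section $T$, where $\psi$ is row $n$ of $\Psi$. By Step 2, it is closed under differentiation in $b$.

We claim that the values of $\mathcal N$ span $\R^p$ at every $\omega$ as in Lemma~\ref{lem:good}. Let $u\in\R^p$ be orthogonal to these values. For each section $T$, all $b$-derivatives of $\langle u,\psi\odot T\rangle$ vanish at $\omega$. By analyticity, this function remains zero when $b$ varies slightly and the other parameters stay fixed. Thus $u\odot\psi$ is orthogonal to $\ker\Phi$, so
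\[
u\odot\psi=\Phi^\top A(b)
\]
for some $A(b)\in\R^N$. Since $\Phi_I$ is invertible, $A(b)$ depends only on the biases in $I$. Take a neuron $j\notin I$ with distinct preactivations $s_k+b_j$. Coordinate $j$ of the identity reads
\[
u_j\,\sigma'(s_n+b_j)=\sum_kA_k(b)\,\sigma(s_k+b_j).
\]
Vary $b_j$ alone. Analyticity and Lemma~\ref{lem:act}(i) give $A(b)=0$. Hence $u\odot\psi=0$ for all nearby $b$, and $u=0$ because the zeros of $\sigma'$ are isolated. This proves the claim. Cramer's rule and (C2) now give $V_j\in\Lc'$ for every $j$.

\emph{Step 4: descending through the layers.} Assume $(\mathrm P_{m+1})$ with $m\ge1$. We show that $\Lc'$ contains the coordinate fields of layer $m+1$, and that $(\mathrm P_m)$ holds. The bias fields are the case $B=b^{[m+1]}$ of $(\mathrm P_{m+1})$.

Fix a sample $n$ and a neuron $i$ of layer $m+1$, with incoming weights $w_1,\dots,w_{d_m}$. Write $a_l=a^{[m]}_{n,l}$, and put
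\[
Z_g=\sum_lg(a_l)\,\partial_{w_l},\qquad Z=\sum_lw_l\,\sigma'(a_l)\,\partial_{b_l^{[m]}} .
\]
The cases $B=W^{[m+1]}$ and $B=b^{[m]}$ of $(\mathrm P_{m+1})$ give $Z_\sigma\in\Lc'$ and $Z\in\Lc'$. We compute
\[
[Z_g,Z]=\sum_l(g\sigma')(a_l)\,\partial_{b_l^{[m]}}-\sum_lw_l\,(g'\sigma')(a_l)\,\partial_{w_l},\qquad[Z_h,[Z_g,Z]]=-Z_{\sigma'\cdot(gh)'} .
\]
So $Z_h\in\Lc'$ for all $h\in\Hc$. For independent $h_1,\dots,h_{d_m}\in\Hc$, the function $\det(h_k(a_l))$ is not identically zero and does not depend on $w$. Cramer's rule and (C1) give $\partial_{w_l}\in\Lc'$.

For a block $B$ in a layer $\le m$, it follows that
\[
\big[\partial_{w_l},\,\Pi_B\nabla_\omega a^{[m+1]}_{n,i}\big]=\sigma'(a^{[m]}_{n,l})\,\Pi_B\nabla_\omega a^{[m]}_{n,l}\in\Lc' .
\]
Take $B=b^{[m]}$ and let $n$ vary. Lemma~\ref{lem:good}(b) and (C2) give $\partial_{b^{[m]}_l}\in\Lc'$. For general $B$, repeated brackets with this field give $\sigma^{(k)}(a^{[m]}_{n,l})\,\Pi_B\nabla_\omega a^{[m]}_{n,l}\in\Lc'$ for all $k\ge1$. The derivatives $\sigma^{(k)}$ have no common zero, so (C2) removes the factor. For blocks in higher layers, the field in $(\mathrm P_m)$ is zero. This proves $(\mathrm P_m)$.

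Finally, $(\mathrm P_1)$ gives the bias fields of the first layer, and the constant fields that move one row of $W^{[1]}$ in a direction $x_n$. These span the first layer because the inputs span $\R^{d_0}$.
\end{proof}

\begin{lemma}[Full Rank Outside a Thin Set]\label{lem:rank}
The set $\mathcal Z=\{\theta\in\Mc_0:\dim\mathfrak g(\theta)<P-N\}$ is closed in $\Mc_0$ and thin.
\end{lemma}
\begin{proof}
Full rank is an open condition, so $\mathcal Z$ is closed. We apply Lemma~\ref{lem:module} twice.

First, let $\mathcal G$ be the set of combinations of elements of $\mathfrak g$ with analytic coefficients. It is closed under brackets. Let $\Lc$ consist of the analytic fields $V$ with $gV\in\mathcal G$ for some analytic $g\not\equiv0$. If $gV,g'V'\in\mathcal G$, the Leibniz rule gives $(gg')^2[V,V']\in\mathcal G$. As $\Mc_0$ is connected, products of nonzero analytic functions are nonzero, and all hypotheses of Lemma~\ref{lem:module} follow. So $\mathfrak g$ has full rank at some point. The Gram determinant $\mu$ of some $P-N$ elements of $\mathfrak g$ is therefore not identically zero, and $\mathcal Z\subset\{\mu=0\}$.

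Cover $\{\mu=0\}$ by countably many connected analytic hypersurfaces. We may take each to be a coordinate hyperplane $H=\{s=0\}$ in an analytic chart. It suffices to show that $H\cap\mathcal Z$ is thin.

Now let $\Lc$ consist of the analytic fields on $\Mc_0$ that are tangent to $H$. It has the required closure properties. It obeys (C2), because a function that is not identically zero on $H$ is nonzero on a dense subset of $H$. For (C1), the only remaining case is $g=s^k\tilde g$ with $k\ge1$ and $\tilde g|_H\not\equiv0$. Dividing $\partial_Vg=0$ by $s^{k-1}$ and restricting to $H$ gives $k\tilde g\,\partial_Vs=0$. So $V$ is tangent to $H$, and (C1) holds.

The conclusion of Lemma~\ref{lem:module} is false for this $\Lc$. Hence some control field $X$ is not in $\Lc$, that is, $\partial_Xs|_H\not\equiv0$. Write $\mu=s^k\tilde\mu$ with $k\ge0$ and $\tilde\mu|_H\not\equiv0$. The zeros of $\tilde\mu\,\partial_Xs$ in $H$ form a thin subset of $\Mc_0$. From any other point of $H$, the integral curve of $X$ immediately enters $\{\mu\ne0\}$. By Nagano's theorem, such a point is not in $\mathcal Z$.
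\end{proof}

\subsection{Proof of Proposition~\ref{prop:frozen}}

We prove this first, since it is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}
We have $\nabla^2\risk(\bar\theta)=\frac2NJ^\top J$. Choose $\rho,\Lambda,\mu>0$ with $\bar\alpha\Lambda<2$, such that $\nabla^2\risk\preceq\Lambda\,\Id$ and $\Phi\Phi^\top\succeq\mu\,\Id$ within distance $2\rho$ of $\bar\theta$. Write $\risk_t=\risk(\theta_t)$ and $m_t=\max_B\alpha_t^B$.

Suppose that $\|\theta_{t-1}-\bar\theta\|\le\rho$ and $\risk_{t-1}\le\risk_0$. Then $\|\theta_t-\theta_{t-1}\|\le C_1m_t\sqrt{\risk_{t-1}}$, which is less than $\rho$ if $\delta$ is small. Taylor's formula gives
\[
\risk_{t-1}-\risk_t\ge\Big(1-\frac{\bar\alpha\Lambda}2\Big)\sum_B\alpha_t^B\|\Pi_B\nabla\risk(\theta_{t-1})\|^2\ge\Big(1-\frac{\bar\alpha\Lambda}2\Big)\frac{4\kappa\mu}N\,m_t\,\risk_{t-1},
\]
where the last inequality keeps only the block $W^{[M]}$. This is the stated decrease of the loss. It also gives
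\[
\|\theta_t-\theta_{t-1}\|\le C_2\big(\sqrt{\risk_{t-1}}-\sqrt{\risk_t}\big).
\]
Summing, the path so far has length at most $C_2\sqrt{\risk_0}$. For small $\delta$, this keeps $\theta_t$ within $\rho$ of $\bar\theta$, and the induction continues. Finally, $\theta\mapsto\Lip(f_\theta)$ is locally Lipschitz, because $\nabla_xf_\theta(x)$ is smooth in $(\theta,x)$ and $\Xc$ is compact.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The set $\Mc_0$ is nonempty, connected and dense in $\Mc$, so $\Mc$ is connected. Let $\Ec$ be the union of $\Mc\setminus\Mc_0$, the set $\mathcal Z$, and the points of $\Mc_0$ that are not irreducible. It is closed. It is thin by Assumption~\ref{ass:labels} and Lemmas~\ref{lem:irr} and~\ref{lem:rank}. We alternate two operations.

\emph{Settling.} Let $\theta'\in\Mc_0$, and start near $\theta'$ with positive loss. At each step use one common LR $\beta/\lambda$, with $\beta\in(2-\eps,2-\eps/2)$. The loss after the step is an analytic function of $\beta\in\R$ that is positive at $\beta=0$. Its zeros are isolated, so we can choose $\beta$ to keep it positive. Near $\theta'$, these LRs are bounded away from zero and are at most $(2-\eps/4)/\lambda(\theta')$. By Proposition~\ref{prop:frozen}, the loss decreases to zero and the iterates converge to a point of $\Mc$. The whole trajectory is as close to $\theta'$ as we wish, if the starting point is close enough.

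\emph{Travelling.} Let $U'\subset\R^P$ be open, and let $\theta',\theta''\notin\Ec$ lie in one component $\mathcal C$ of $U'\cap\Mc$. The set $\mathcal C\setminus\Ec$ is connected, and $\mathfrak g$ has full rank on it. By the Chow--Rashevskii theorem, $\theta'$ is joined to $\theta''$ inside $\mathcal C\setminus\Ec$ by finitely many integral curves of control fields or their negatives. Apply Lemma~\ref{lem:track} to these curves, choosing the tolerances from the last curve back to the first. We conclude that, for each $\rho>0$, every point of positive loss close enough to $\theta'$ can be brought within $\rho$ of $\theta''$ by finitely many $\eps$-critical steps. The iterates stay in $U'$ and have positive loss.

\emph{Concatenation.} Put $U_0=U$, and $U_k=U\cap\{\|\theta-\theta^\star\|<1/k\}$ for $k\ge1$. Let $\mathcal C_k$ be the component of $\theta^\star$ in $U_k\cap\Mc$. These sets are open in $\Mc$ and decrease with $k$. Put $\bar\theta_0=\bar\theta$, and choose $\bar\theta_k\in\mathcal C_k\setminus\Ec$ for $k\ge1$. Choose $\delta_k>0$ so that settling from within $\delta_k$ of $\bar\theta_k$ stays in $U_k$ and converges to a point of $\mathcal C_k\setminus\Ec$. Set $\delta=\delta_0$, which does not depend on $\theta^\star$.

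Stage $k$ starts within $\delta_k$ of $\bar\theta_k$, with loss in $(0,\risk(\theta_0)]$. Fix a settling trajectory from this point, and let $\theta'$ be its limit. Consider travelling from $\theta'$ to $\bar\theta_{k+1}$, with $\rho=\delta_{k+1}$ and $U'=U_k\cap\{\risk<\risk(\theta_0)\}$. Follow the settling trajectory for at least one step, until it is close enough to $\theta'$ for this travel to be possible, and then travel. After finitely many steps, we reach a valid start for stage $k+1$.

All steps are $\eps$-critical, and the loss never exceeds $\risk(\theta_0)$. Stage $k$ stays in $U_k$, so $\theta_t\to\theta^\star$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:global}}

\begin{proof}
The map $\theta_0\mapsto(\theta^{\rm fit},r(\theta_0))$ is a diffeomorphism from $\Omega\times\R^{p+1}$ onto $\Mc_0\times\R^N$. So, for almost every $\theta_0$, we have $\omega\in\Omega$, $\theta^{\rm fit}\notin\Ec$ and $r(\theta_0)\ne0$. Train only $v$, with a small constant LR $\alpha\le\bar\alpha$. Each step multiplies $r$ by the invertible contraction $\Id-\frac{2\alpha}N\Phi\Phi^\top$. Hence the iterates approach $\theta^{\rm fit}$, with positive and decreasing loss.

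Decrease $\eps$ until $U=\{\lambda>(2+\eps)/\bar\alpha\}$ contains $\theta^{\rm fit}$ and $\theta^\star$. In $U$, every $\eps$-critical step has LRs below $\bar\alpha$. By Theorem~\ref{thm:main}, it remains to show that $U\cap\Mc$ is connected.

Let $\Omega'\subset\Omega$ be the open set on which no column of $\Psi$ is zero. It is connected and dense by Lemma~\ref{lem:good}(b). Fix $\omega\in\Omega'$. The Jacobian is affine in $v$ and has the numbers $v_j\Psi_{nj}$ among its entries. So $\|J\|$ is convex and coercive on the fiber over $\omega$. Thus $U$ meets this fiber in the complement of a compact convex set. This complement is nonempty and connected, as the fiber has dimension $p-N+1\ge2$.

The part of $U\cap\Mc$ above $\Omega'$ therefore projects onto $\Omega'$ by an open map with connected fibers, so it is connected. It is dense in $U\cap\Mc$, which is then connected as well.
\end{proof}

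\subsection{Proof of Corollary~\ref{cor:lip}}

\begin{proof}
The function $\theta\mapsto\Lip(f_\theta)$ is continuous on the connected set $\Mc$, so its range is an interval. To see that it is unbounded, add a new point $x_{N+1}\in\Xc$ to the inputs. Since $p\ge N+1$, Lemmas~\ref{lem:good}(a) and~\ref{lem:act}(iii), applied to these $N+1$ points, give hidden parameters whose feature matrix has rank $N+1$. We can then fit the data and prescribe $f_\theta(x_{N+1})$ freely. So the range contains $(L_{\rm arch},\infty)$, and Corollary~\ref{cor:global} gives the first claim.

For the second claim, fix $b$ with $\sigma'(b)\ne0$. In each layer $m\le M-2$, let neuron $i\le d_0$ apply $s\mapsto\sigma(b+\tau s)$ to the $i$th coordinate of its input, with $\tau>0$ small. The first $d_0$ coordinates of $z^{[M-2]}$ then define a diffeomorphism $\chi$ on an open box containing $\Xc$. Fix also a good set $I$ in the last hidden layer.

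Let $\eta>0$. Extend the data to an $L_{\rm data}$-Lipschitz function on $\R^{d_0}$ and mollify it. This gives a smooth $h$ with $\Lip(h)\le L_{\rm data}$ and $|h(x_n)-y_n|\le\eta$. For a nonpolynomial $C^1$ activation, networks with one hidden layer approximate any $C^1$ function together with its gradient, uniformly on compact sets~\cite[Theorem 4.1]{pinkus}. Apply this to $h\circ\chi^{-1}$, cut off outside a neighborhood of $\chi(\Xc)$. With finitely many further neurons in the last hidden layer, we obtain an MLP within $\eta$ of $h$ in $C^1(\Xc)$.

Its residuals are at most $2\eta$ in absolute value. Correcting them with the neurons in $I$ changes the Lipschitz constant by at most $C\eta$, where $C$ does not depend on $\eta$. Any unused neurons receive zero output weight. Thus $L_{\rm arch}\le L_{\rm data}+(1+C)\eta$ for all large $p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coupled}}

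\begin{proof}
Near $\bar\theta$, the rank of $\nabla^2\risk$ on $\Mc$ equals the codimension of $\Mc$. The map $\pi$ that sends a point to the limit of its gradient flow is therefore defined and $C^2$ near $\bar\theta$~\cite{falconer,lwa}. Put $\ell=\lambda\circ\pi$. It is $C^2$ because the top eigenvalue is simple. It equals $\lambda$ on $\Mc$, and $\langle\nabla\ell,\nabla\risk\rangle\equiv0$.

Differentiating this identity shows that $\nabla\ell(\bar\theta)$ is tangent to $\Mc$. It is thus the gradient of $\lambda|_\Mc$, which is nonzero. Let $u$ be a unit top eigenvector of $\nabla^2\risk(\bar\theta)$. As in~\cite{arora}, expanding the identity to second order along $\bar\theta+su$ gives, at $\bar\theta$,
\begin{equation}\label{eq:neg}
2\lambda\,\nabla^2\ell[u,u]=-\nabla^3\risk[u,u,\nabla\ell]=-\|\nabla\ell\|^2<0 .
\end{equation}
A coupled step $\Delta_t=\theta_t-\theta_{t-1}$ is parallel to $\nabla\risk(\theta_{t-1})$. Hence $\ell(\theta_t)-\ell(\theta_{t-1})=\frac12\nabla^2\ell[\Delta_t,\Delta_t]$, with the Hessian taken at an intermediate point.

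Let $G=\Id-2JJ^\top/\|J\|^2$, evaluated at $\bar\theta$. It has the simple eigenvalue $-1$, with eigenvector $Ju$. Its other eigenvalues have modulus at most some $\rho<1$. Write $r^\perp$ for the component of $r$ orthogonal to $Ju$, and consider the cone $\|r^\perp\|\le\vartheta\|r\|$. Fix $\vartheta>0$ so small that $\sqrt{1-\vartheta^2}>\rho$ and, by~\eqref{eq:neg}, that $\nabla^2\ell[J^\top r,J^\top r]<0$ at $\bar\theta$ for all nonzero $r$ in the cone. In a small ball $U$, a step whose residual lies in the cone then cannot increase $\ell$.

Write $r_t=r(\theta_t)$. Given $\eta>0$, if $U$ and $\eps$ are small enough, then $\|r_t-Gr_{t-1}\|\le\eta\|r_{t-1}\|$. If $r_{t-1}$ lies in the cone, then
\[
\|r_t^\perp\|\le(\rho\vartheta+\eta)\|r_{t-1}\|,\qquad\|r_t\|\ge\big(\sqrt{1-\vartheta^2}-\eta\big)\|r_{t-1}\| .
\]
So for small $\eta$, the residual never leaves the cone after entering it. Before it enters,
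\[
\|r_t^\perp\|\le(\rho+\eta/\vartheta)\|r_{t-1}^\perp\|,\qquad\|r_{t-1}\|\le\|r_{t-1}^\perp\|/\vartheta ,
\]
and we may assume $\rho+\eta/\vartheta<1$. The total increase of $\ell$ is therefore at most a constant times $\|r_0\|^2$. We conclude that
\[
\lambda(\theta^\star)=\ell(\theta^\star)\le\ell(\theta_0)+C_1\|r_0\|^2\le\lambda(\bar\theta)+C\|\theta_0-\bar\theta\| .\qedhere
\]
\end{proof}

\end{document}
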